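# A CRITICAL GROWTH EXPONENT FOR PROGRESSIVE GLOBAL RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

Progressive global random search draws each new point uniformly from the part of $[0,1]^d$ outside certain Euclidean balls, whose radii are proportional to a parameter $\gamma_n$. We ask when the value at the current point, and not just the best value, tends to the global minimum. We assume that $\gamma_n\downarrow0$, that $n\gamma_n^d\uparrow\infty$, and that the excess of the function over its minimum is comparable to the $\kappa$-th power of the distance to a finite set. For $\kappa>(d+3)/(d+1)$, the current value converges in probability, and the exact order of its error is found. For $1<\kappa<(d+3)/(d+1)$ and every such sequence $\{\gamma_n\}$, convergence fails for some function with a single discontinuity, and no rate of convergence holds for all continuous functions. This disproves, for vanishing $\gamma_n$, a theorem stated by Devroye for bounded functions. The boundary case is left open.

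*Key words:* Global Optimization, Random Search, Asymptotic Optimality, Rate of Convergence, Unions of Balls.

## 1. Introduction

Devroye [3] proposed to minimize a function $Q$ by sampling at random outside balls centered at the points already evaluated. The radius of each ball is $\gamma_n$ times the amount by which its center misses the best value so far. If a Lipschitz constant is known, $\gamma_n$ can be its reciprocal. Otherwise one lets $\gamma_n\to0$, so that no part of the domain is excluded forever.

The method with constant $\gamma_n$ was later studied as pure localization search by Baritompa et al. [2], and as LIPO by Malherbe and Vayatis [7]. The latter authors bound the error of the best value for Lipschitz functions that grow like a power of the distance to the optimum. Fourati et al. [5] let $1/\gamma_n$ grow at least geometrically, and their error bounds also concern the best value.

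Theorem 2 of [3] makes a claim of a different kind. It states that, for bounded $Q$ and slowly decreasing $\gamma_n$, the value $Q(X_n)$ at the *current* point tends to the minimum in probability whenever the best value does. This property is called asymptotic optimality. We know of no later study of it for vanishing $\gamma_n$.

The probability of sampling a poor point is the uncovered volume of the poor region divided by the total uncovered volume. The proof in [3] estimates only the numerator, but the denominator usually tends to zero too. Thus, when the balls shrink, very small holes far from the minimum may capture the next sample. We ask whether this can happen at predictable times, and what property of $Q$ prevents it.

For functions that grow like the $\kappa$-th power of the distance to finitely many minimizers, and monotone sequences $\gamma_n$ and $n\gamma_n^d$, the answer changes at

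$$\kappa_d=\frac{d+3}{d+1}.$$

Section 2 treats $\kappa>\kappa_d$, which includes smooth functions with nondegenerate interior minima when $d\ge2$. Section 3 gives counterexamples for $1<\kappa<\kappa_d$. The proofs are in the Appendix.

We use the power diagram, a standard tool for unions of balls [1, 4]. The idea that a hole survives for a time inversely proportional to its volume comes from random sequential adsorption [8]. Adsorption of objects that shrink with time is studied on the line in [6].

## 2. Convergence of the sampled values

Let $B=[0,1]^d$, let $Q$ be a Borel function on $B$ with minimum $q_{\min}$, and let $S(x,a)$ be the closed Euclidean ball with center $x$ and radius $a$. The algorithm is that of [3], without local search.

(i) Draw $X_1$ uniformly from $B$.

(ii) At step $n$, put $M_n=\min_{i\le n}Q(X_i)$ and
$$A_n=B\setminus\bigcup_{i=1}^nS\big(X_i,\gamma_n(Q(X_i)-M_n)\big).$$

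(iii) Draw $X_{n+1}$ uniformly from $A_n$, or from $B$ if $A_n$ is empty.

Under our assumptions $A_n$ is nonempty for all large $n$. In the counterexamples it is never empty. Writing $\nu_n=n\gamma_n^d$, we assume that

$$0<\gamma_n\to0,\qquad \gamma_{n+1}\le\gamma_n\ \text{ and }\ \nu_{n+1}\ge\nu_n\ \text{ for all large }n. \tag{1}$$

The hypotheses of [3, Theorem 2] include the eventual monotonicity of $\gamma_n$ and

$$\nu_n\to\infty,\qquad \nu_n(\gamma_{n+1}^{-d}-\gamma_n^{-d})\to0. \tag{2}$$

Since (2) gives $\gamma_n^d/\gamma_{n+1}^d\le1+1/n$ for large $n$, every vanishing sequence admitted there satisfies (1).

We say that $Q$ has *order* $\kappa$ if, for some finite nonempty set $Z\subset B$ and some $C_0\ge1$,

$$\rho(x)^\kappa/C_0\le Q(x)-q_{\min}\le C_0\,\rho(x)^\kappa\quad\text{for all }x\in B,\qquad \rho(x)=\operatorname{dist}(x,Z). \tag{3}$$

Continuity is not required. Under (1) and (3) with $\kappa>1$, the best value $M_n$ tends to $q_{\min}$ with probability one (Lemma A.2(b)).

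**Theorem 1.** *Let (1) hold and let $Q$ have order $\kappa>\kappa_d$. There are constants $C,c>0$ such that, for all large $n$ and all $x\ge1$,*

$$\mathbf P\Big\{x^{-1}\le\nu_n^{\kappa/(d(\kappa-1))}\big(Q(X_{n+1})-q_{\min}\big)\le x\Big\}\ge1-Cx^{-c}.$$

*In particular, $Q(X_n)\to q_{\min}$ in probability if and only if $n\gamma_n^d\to\infty$.*

Thus, for these functions, the second condition in (2) is not needed.

**Example.** Let $d\ge2$ and let $Q$ be twice continuously differentiable, with finitely many global minimizers, all interior and with positive definite Hessian. Then $\kappa=2>\kappa_d$.

(i) If $\gamma_n^d=n^{-a}$, $0<a<1$, then $Q(X_n)-q_{\min}$ has exact order $n^{-2(1-a)/d}$ in probability. These sequences violate (2).

(ii) If $\gamma_n^d=1/\log(n+1)$, the exact order is $(\log n/n)^{2/d}$.

(iii) If $\gamma_n^d=1/n$, then $Q(X_n)$ does not tend to $q_{\min}$ in probability.

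The origin of $\kappa_d$ can be described informally. After $n$ steps, a neighborhood of $Z$ of volume about $\nu_n^{-1/(\kappa-1)}$ is still largely uncovered. A fixed poor region carries about $\gamma_n^{-d}$ balls, so its cover can be repaired in that many steps. During those steps the radii shrink by a fraction $t=O(1/\nu_n)$. Shrinking a complete cover by this fraction exposes a volume $O(t^{(d+1)/2})$, the worst holes being those between nearly tangent balls. The neighborhood of $Z$ therefore dominates when $1/(\kappa-1)<(d+1)/2$.

## 3. Failure below the critical exponent

Below $\kappa_d$, the function can force many holes of the worst shape to open at once, at a time that does not depend on the random choices of the algorithm.

**Theorem 2.** *Let $1<\kappa<\kappa_d$, let $x_0\in B$, and let $\{\gamma_n\}$ be any sequence satisfying (1) and $\nu_n\to\infty$.*

*(a) For every $z\in B\setminus\{x_0\}$ there are a function $Q$ of order $\kappa$, with unique minimizer $x_0$ and continuous except at $z$, and nonrandom integers $n_k\uparrow\infty$, such that $X_{n_k}\to z$ in probability. Hence, for some $\epsilon>0$,*
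$$\limsup_n\mathbf P\{Q(X_n)>q_{\min}+\epsilon\}=1.$$

*(b) For every sequence $\epsilon_n\to0$ there is a continuous function $Q$ of order $\kappa$, with unique minimizer $x_0$, such that*
$$\limsup_n\mathbf P\{Q(X_n)>q_{\min}+\epsilon_n\}=1.$$

The function in (a) is bounded and $M_n\to q_{\min}$ with probability one. Theorem 2 of [3], which expressly allows discontinuous functions, therefore fails for every vanishing sequence that it admits. So does Theorem 4 of [3], which contains it as the noise-free case. Part (b) shows that $\kappa_d$ cannot be lowered in the rate statement of Theorem 1 even for continuous functions.

We do not settle the case $\kappa=\kappa_d$, nor whether the discontinuity in (a) can be removed.

## Appendix

Take $q_{\min}=0$. Write $|\cdot|$ for volume, and call the points of $A_n$ *free* at step $n$. Put

$$p=d(\kappa-1)>0,\qquad \lambda=(d+1)/2,\qquad r_n=\nu_n^{-1/p}.$$

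Then $\kappa>\kappa_d$ means $\lambda p>d$. Fix $n_0$ beyond which the monotonicity in (1) holds, $\gamma_n\le1$, and $C_0\gamma_n\rho^\kappa\le\rho/2$ on $B$. For $n_0\le i\le j$,

$$1\le\gamma_i/\gamma_j\le j/i,\qquad \gamma_iQ\le\rho/2. \tag{4}$$

Constants $c,C$ may change from line to line. They, and the meaning of "large $n$", depend on $Q$ only through $\kappa$, $Z$ and $C_0$. Note that $|\{\rho<s\}|\asymp s^d$ for $0<s\le\sqrt d$.

**Lemma A.1.** *Let $P$ be a cube, let $0\le t\le1$, and let $R_1,\dots,R_N\le R$. Put $F=P\setminus\bigcup S(x_i,R_i)$ and $F'=P\setminus\bigcup S(x_i,(1+t)R_i)$. Then*
$$|F|\le C(d)(N+1)^{d+1}\big(|F'|+R^dt^\lambda\big).$$

**Proof of Lemma A.1.** Assume $N\ge1$ and $t>0$. Let $f_i(x)=\|x-x_i\|^2-(1+t)^2R_i^2$ and $f=\min_i f_i$. The sets $P_i=\{x\in P:f_i(x)=f(x)\}$ are convex polytopes with at most $CN^{d+1}$ vertices in all.

A point $x\in P_i$ is a convex combination of the vertices of $P_i$, so one of them, $w$, satisfies $\langle w-x,x-x_i\rangle\ge0$. Since $(x+w)/2\in P_i$,

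$$f\big((x+w)/2\big)\ge f(x)+\|x-w\|^2/4. \tag{5}$$

Suppose that $x\in P_i\cap(F\setminus F')$. Then $R_i<\|x-x_i\|\le(1+t)R_i$, and so $f(x)>-3tR_i^2$. If $\|x-w\|^2\ge12tR_i^2$, then (5) shows that $x\in2F'-w$, a set of volume $2^d|F'|$. Otherwise $x$ lies in the part of a spherical shell of thickness $tR_i$ that is within $\sqrt{12t}\,R_i$ of $w$. This part has volume at most $CR^dt^\lambda$. Sum over the pairs $(i,w)$. ∎

Let $T(s)=\min\{i:\rho(X_i)\le s\}$ and $H_n(s)=\#\{i\le n:\rho(X_i)\ge s\}$. With $c_1=(2C_0^2)^{-1/\kappa}$, we have

$$M_j\le s^\kappa/(2C_0)\quad\text{for }j\ge T(c_1s). \tag{6}$$

**Lemma A.2.** *Let $n\ge n_0$ and $0<s\le\sqrt d$.*

*(a) Surely, $|A_n|\ge cr_n^d$.*

*(b) $\mathbf P\{T(s)>n\}\le\exp(-c(n-n_0)s^d)$. For $s'\ge s$, the number of $i\le T(s)$ with $\rho(X_i)\le s'$ is stochastically at most $n_0$ plus a geometric variable with mean $C(s'/s)^d$.*

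*(c) Fix $K>1$. After $Y$ of them are deleted, the points $X_i$, $i\le n$, in $\{s\le\rho\le Ks\}$ are at mutual distances at least $\gamma_ns^\kappa/(2C_0)$. Here $\mathbf P\{Y>y\}\le Ce^{-cy}$, with constants depending on $K$. Moreover, $\mathbf EH_n(s)\le C\gamma_n^{-d}s^{-p}$.*

**Proof of Lemma A.2.** (a) By (4), a ball meeting $\{\rho<s\}$ has its center in $\{\rho<2s\}$. These balls have total volume at most $C\nu_ns^{d\kappa}=Cs^d(s/r_n)^p$. Since $r_n$ is bounded, we may take $s$ to be a small multiple of $r_n$. Half of $\{\rho<s\}$ is then free.

(b) By (4), the set $\{\rho\le s/2\}$ is free at every step $i$ with $n_0\le i<T(s)$. At such a step it receives the next sample with probability at least $cs^d$. Given that the sample falls in $\{\rho\le s'\}$, this probability is at least $c(s/s')^d$.

(c) Delete the points with index at most $\max(n_0,T(c_1s))$, and apply (b). The remaining points are separated as stated, by (6) and the exclusion rule. A packing bound shows that they number at most $C\gamma_n^{-d}s^{-p}$. Now sum over dyadic annuli. ∎

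The next lemma bounds the free volume at a prescribed step. Fix $0<\beta<1$ and $b\ge2$ with $b^{p(1-\beta)}\ge2$. Given $n$ and $0<r\le r'\le\sqrt d$, define, for those $l\ge0$ with $\rho_l=b^lr\le r'$,

$$L_l=\{\rho_l\le\rho<b\rho_l\},\qquad \phi_l=(r_n/\rho_l)^p,\qquad \psi_l=r^d\phi_l^\beta+\rho_l^d\phi_l^{\lambda(1-\beta)}.$$

Partition $B$ into congruent cubes whose diameter is at most $\gamma_n(\rho_l/2)^\kappa/(2C_0)$ and at least half of that. The cubes meeting $L_l$ are the *cells of level $l$*. For large $n$, such a cell $P$ lies in $\{\rho_l/2\le\rho\le2b\rho_l\}$, and

$$|P|/\rho_l^d\asymp\gamma_n^d\rho_l^p=1/(n\phi_l). \tag{7}$$

**Lemma A.3.** *For large $n$, uniformly in $r$ and $r'$, there is an event $G$ with $\mathbf P\{G^c\}\le Cr^{-d}\sum_l\psi_l$ on which $|A_n\cap\{\rho\le r'\}|\le Cr^d$. Furthermore, for every level $l$ and every cell $P$ of that level,*

$$\big\|\,|A_n\cap P|\,I_G\big\|_2\le C\psi_l|P|/\rho_l^d,\qquad \mathbf E\{|A_n\cap L_l|\,I_G\}\le C\psi_l.$$

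**Proof of Lemma A.3.** We may assume $\phi_0^{1-\beta}\le1/4$, since otherwise $G=\emptyset$ will do. Put

$$k_l=\lfloor n\phi_l^{1-\beta}\rfloor,\qquad J_l=\{n-k_l,\dots,n\},\qquad J_l'=\{n-2k_l,\dots,n-k_l-1\}.$$

Then $2k_0\le n/2$ and $2k_{l+1}\le k_l$, so $J_l'\subset J_{l'}$ whenever $l'<l$. By (7), all $k_l\ge20$ for large $n$. Let $F_l=\max_{j\in J_l}|A_j\cap L_l|$, and define

$$G_0=\{T(c_1r/2)\le n/2\}\cap\bigcap_l\{H_n(\rho_l)\le k_l/2\},\qquad G_l=G_0\cap\{F_0+\dots+F_{l-1}\le r^d\}.$$

Lemma A.2(c) gives $\mathbf P\{H_n(\rho_l)>k_l/2\}\le C\phi_l^\beta$. If $H_n(r)\le k_0/2$ but $T(c_1r/2)>n/2$, then at least $n/4$ samples fall in $\{\rho<r\}$ before $T(c_1r/2)$. By Lemma A.2(b), this has probability at most $C/n\le C\phi_0$. Hence $\mathbf P\{G_0^c\}\le C\sum\phi_l^\beta$.

Fix a cell $P$ of level $l$ and put $U=\{\rho<\rho_l\}$. On $G_l$ we have $|A_i\cap U|\le\Theta:=Cr^d$ for all $i\in J_l'$, and at least $k_l/2$ of the points $X_{i+1}$, $i\in J_l'$, fall in $U$. Let $W=0$ if one of these $k_l$ points falls in $P$, and let $W=\min_{i\in J_l'}|A_i\cap P|$ otherwise.

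Fix $v>0$. At each step $i\in J_l'$ with $|A_i\cap P|>v$ and $|A_i\cap U|\le\Theta$, record the factor $0$ if $X_{i+1}\in P$, and the factor $1+v/\Theta$ if $X_{i+1}\in U\setminus P$. In all other cases record $1$. Each factor has conditional mean at most $1$. Applying Markov's inequality to their product, and then integrating in $v$, gives

$$\mathbf P\{W>v,\,G_l\}\le(1+v/\Theta)^{-k_l/2},\qquad \|WI_{G_l}\|_4\le Cr^d/k_l. \tag{8}$$

Now let $j\in J_l$ and suppose that $G_0$ occurs. If $X_{i+1}\in P$ for some $i\in J_l'$, its ball covers $P$ at step $j$, by (6) and the choice of the cell diameter.

Otherwise we compare step $j$ with any step $i\in J_l'$. Enlarged by the factor $\gamma_i/\gamma_j\le1+4k_l/n$, the balls of step $j$ contain those of step $i$. By (4), the enlarged balls that meet $P$ have centers in $\{\rho_l/3\le\rho\le4b\rho_l\}$, and hence radii at most $C\gamma_n\rho_l^\kappa$. By Lemma A.2(c), they number at most $C+Y$, with $Y$ not depending on $i$ or $j$. Lemma A.1 therefore gives, in both cases,

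$$\max_{j\in J_l}|A_j\cap P|\le C(1+Y)^{d+1}\big(W+(k_l/n)^\lambda|P|\big).$$

By Hölder's inequality, (7) and (8), the left side times $I_{G_l}$ has $L^2$ norm at most $C\psi_l|P|/\rho_l^d$. Summing over cells gives $\mathbf E\{F_lI_{G_l}\}\le C\psi_l$.

Take $G=G_0\cap\{\sum F_l\le r^d\}$, which is contained in every $G_l$. On $G_0\setminus G$, the first partial sum that exceeds $r^d$ shows that $\sum F_lI_{G_l}>r^d$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** By Lemma A.2(a), $\mathbf P\{\rho(X_{n+1})\le r_n/x\}\le Cx^{-d}$.

For the other tail, choose $\beta$ so small that $\delta=\min\{p\beta,\ \lambda p(1-\beta)-d\}>0$. Apply Lemma A.3 with $r'=\sqrt d$ and $r=Kr_n$, $K\ge1$. (If $r>\sqrt d$, the next inequality is trivial.) Since $\psi_l\le2r^d(r_n/\rho_l)^\delta$, Lemma A.2(a) gives

$$\mathbf P\{\rho(X_{n+1})\ge b^lKr_n\}\le\mathbf P\{G^c\}+Cr_n^{-d}\sum_{l'\ge l}\psi_{l'}\le CK^{-\delta}+CK^db^{-l\delta}.$$

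Take $K=x^{\delta/(d+2\delta)}$ and the largest $l$ with $b^lK\le x$. This yields $\mathbf P\{\rho(X_{n+1})\ge xr_n\}\le Cx^{-c}$, and the stated inequality follows from (3). The last assertion follows because $\nu_n$ tends either to infinity or to a positive finite limit. ∎

Theorem 2 requires two more lemmas. The first says that random radii rarely leave a very small free volume.

**Lemma A.4.** *Let $P$ be a unit cube and let $x_1,R_1,\dots,x_N,R_N$ be random. Suppose that $0\le R_i\le L$, and that $R_i$ has conditional density at most $L$ given $x_1,R_1,\dots,x_i$. Then, for $\delta>0$,*

$$\mathbf P\Big\{0<\Big|P\setminus\bigcup S(x_i,R_i)\Big|<\delta\Big\}\le C(d,L)\,N^{2d+3}\delta^{1/(2d)}.$$

**Proof of Lemma A.4.** Let $F_i$ be $P$ minus the first $i$ open balls. It is compact and semialgebraic, so it has finitely many components.

The function $\|\cdot-x_i\|$ has at most $CN^{d+1}$ local maximum values on $F_{i-1}$. Indeed, a local maximizer is also one on the intersection of all bounding spheres and facet hyperplanes through it. Their equations are linear in $(x,\|x\|^2)$, so at most $d+1$ of them determine this intersection. It is an affine subspace or a sphere within one, and it carries at most two local maximum values.

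Let $0<s\le1$. Except with probability $CN^{d+2}s$, every $R_i$ is at least $s$ away from these values. We claim that every component of every $F_i$ then has diameter at least $s$. A component of $F_i$ that misses the $i$-th sphere is a component of $F_{i-1}$. On a component that meets this sphere, the maximum of $\|\cdot-x_i\|$ is a local maximum value on $F_{i-1}$, so it is at least $R_i+s$. The claim follows by induction.

Use (5) with $t=0$, and let $V\le CN^{d+1}$ be the number of vertices. A connected set of diameter at least $s$ cannot be covered by $V$ balls of radius $s/(3V)$. Thus, if $F_N\ne\emptyset$, some $x\in F_N$ is at least that far from every vertex. Then (5) gives $y\in P$ with $f(y)\ge(s/6V)^2$. This point is at distance at least $c(s/V)^2$ from every ball, so $|F_N|\ge c(s/V)^{2d}$. Take $s=CN^{d+1}\delta^{1/(2d)}$. The lemma is trivial if this exceeds $1$. ∎

From now on the hypotheses of Theorem 2 hold and $Z=\{x_0\}$. Choose $h_0>0$ such that $10^9h_0\gamma_n\rho^\kappa\le\rho/2$ for all $n\ge1$. Let $\mathcal Q$ be the class of Borel functions with

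$$h_0\rho^\kappa\le Q\le10^9h_0\rho^\kappa.$$

Lemmas A.2 and A.3 are uniform over $\mathcal Q$, and the proof of Lemma A.2(a) now applies to all $n\ge1$.

**Lemma A.5.** *Let $0<\omega<1$, let $D\subset B$ be a closed cube with $\max_D\rho^\kappa\le2\min_D\rho^\kappa$, and suppose that $Q$ and $(1+\omega)Q$ belong to $\mathcal Q$. There are arbitrarily large $n$ for which some $Q'\in\mathcal Q$ satisfies*

$$Q\le Q'\le(1+\omega)Q\ \text{ off }D,\qquad Q'\le10^8h_0\rho^\kappa\ \text{ on }D, \tag{9}$$

*and the search on $Q'$ has $\mathbf P\{\operatorname{dist}(X_{n+1},D)\le\omega\}>1-\omega$.*

**Proof of Lemma A.5.** We construct a random $Q'$ and prove the inequality on average. Constants may depend on $\omega$ and $D$. Put

$$\chi=d-\lambda p>0,\qquad \tau=\frac1{100d^2},\qquad \beta=\frac{\tau\chi}{4\lambda},\qquad \sigma=\frac\beta2.$$

*Step 1. Two volume bounds.* We have $p<2$ and $d/p=\lambda+\chi/p>\lambda+2\lambda\beta$. In Lemma A.3,

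$$\rho_l^d\phi_l^{\lambda(1-\beta)}\le C\nu_n^{-\lambda+\lambda\beta}\rho_l^\chi.$$

Apply that lemma first with $r^d=\nu_n^{-\lambda+2\lambda\beta}$, $r'=\sqrt d$, and then with $r^d=\nu_n^{-\lambda-2\lambda\beta}$, $r'=\nu_n^{-\tau}$. In both cases $r_n/r\to0$ and $\sum\psi_l=o(r^d)$. Hence, with probability tending to one uniformly over $\mathcal Q$,

$$|A_n|\le C\nu_n^{-\lambda+2\lambda\beta}, \tag{10}$$

$$|A_n\cap\{\rho\le\nu_n^{-\tau}\}|\le C\nu_n^{-\lambda-2\lambda\beta}. \tag{11}$$

For the event $G$ of the first application, and each of its cells $P$ meeting $\{\rho\ge\nu_n^{-\tau}\}$, we also obtain

$$\big\|\,|A_n\cap P|\,I_G\big\|_2\le C\nu_n^{-\lambda+2\lambda\beta+d\tau}|P|\le C\nu_n^{-\lambda+1/(50d)}|P|. \tag{12}$$

*Step 2. Choice of the time.* There are infinitely many $N$ such that

$$\log(\gamma_j/\gamma_{2N})\ge\nu_j^{-\sigma}\quad\text{for all }n_0\le j\le N. \tag{13}$$

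To see this, put $a_i=-\log\gamma_{2^i}$ and $y_i=\nu_{2^i}^{-\sigma}$. If (13) fails for $N=2^i$, rounding $j$ up to a power of two gives $a_{i+1}<a_l+2y_l$ for some $l\le i$. If this happened for all large $i$, induction would give $a_{i+1}\le C+2\sum_{l\le i}y_l=o(i)$. Then $\nu_{2^i}=2^{i(1-o(1))}$ and $\sum y_l<\infty$. So $a_i$ would be bounded, contrary to $\gamma_n\to0$.

All limits below are taken along such $N$. Put

$$\nu=\nu_N,\qquad m=\gamma_N^{-d}=N/\nu,\qquad \eta=\nu^{-1/2-\sigma}.$$

For $g$ with $\log(g/\gamma_{2N})\in[\nu^{-\sigma}/4,\ \nu^{-\sigma}/3]$, define

$$J=\{j:|\log(\gamma_j/g)|\le\nu^{-2\sigma}\},\qquad J^*=\{j:|\log(\gamma_j/g)|\le\eta^2\nu^{\sigma/2}\}.$$

By (13), both sets lie in $(N,2N)$. If $\log g$ is uniform in its range, their mean sizes are $O(N\nu^{-\sigma})$ and $O(m\nu^{-\sigma/2})$. We can therefore fix $g$ such that

$$\#J=o(N),\qquad \#J^*=o(m).$$

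Let $n$ be the first index with $\gamma_n\le ge^{-\eta^2}$. By (4), $n\in J$ and $\nu\le\nu_n\le2\nu$.

*Step 3. The best value.* Put $s=r_NN^{-1/d}$. We claim that, for a suitable constant $K$ and large $N$, the following event $E$ has probability at least $1-\omega/2$, uniformly over $\mathcal Q$:

$$M_j\le j^{-1/d}\ \text{ for all }j\ge\sqrt m,\qquad M_j=M_n\in[s^\kappa/K,\ Ks^\kappa]\ \text{ for all }j\in J.$$

By Lemma A.2(b), the first condition fails with probability at most $\sum_{j\ge\sqrt m}\exp(-cj^{1-1/\kappa})\to0$.

Fix $x\ge1$. If $T(xs)>N$, then either $H_N(\sqrt x\,r_N)\ge N/2$, or at least $N/2$ samples fall in $\{\rho\le\sqrt x\,r_N\}$ before $T(xs)$. By Lemma A.2, this has probability at most $Cx^{-p/2}+Cx^{-d/2}+o(1)$.

On the other hand, by Lemma A.2(a), each of the first $2N$ samples falls in $\{\rho\le ys\}$ with probability at most $Cy^d/N$. So, for large $K$, we have $s^\kappa/K\le M_{2N}\le M_N\le Ks^\kappa$ with probability at least $1-\omega/4$. Since $\#J=o(N)$, the probability that a value at most $Ks^\kappa$ is sampled during $J$ tends to zero. This proves the claim.

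*Step 4. Definition of $Q'$.* On $\{0<\rho<\nu_n^{-\tau}/2\}$, round $Q$ up to an integer power of $1+\omega$, and keep $Q'(x_0)=0$. Call the powers lying in $[s^\kappa/K,Ks^\kappa]$ *labels*. Their number is bounded. Since $s=o(\nu^{-\tau})$, the value $M_n$ is a label on $E$.

On the rest of $B\setminus D$, put $Q'=(1+\omega\xi)Q$. Here $\xi$ is constant on the cubes of a grid, with independent uniform values in $[0,1]$. By Lemma A.2(a), the grid can be taken so fine that, with probability tending to one, no two of $X_1,\dots,X_n$ share a grid cube.

To define $Q'$ on $D$, put

$$h=h_0\max_D\rho^\kappa,\qquad g_0=ge^\eta,\qquad g_{\pm1}=ge^{2\eta},\qquad u=hg_1,\qquad a=10^6u.$$

Note that $u^d\asymp1/m$. In the cube concentric with $D$ and of half its side, place disjoint cubes of side $100a$, called *boxes*. Assign each box a label so that every label has at least $cm$ boxes.

A box with center $y$ contains three *craters* $S(y+10ia\,e_1,a)$, $i=-1,0,1$, where $e_1$ is the first unit vector. The *apex* $z_i$ of crater $i$ is its center shifted by $1000u\,U_ie_1$. All the $U_i$, in all boxes, are independent of each other and of $\xi$, and uniform on $\{1,2,3,4\}$. The ball $S(z_i,u)$ is the *core* of the crater. In a box with label $\mu$, set

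$$Q'(x)=\begin{cases}\mu+\|x-z_i\|/g_i&\text{in crater }i\text{, outside its core},\\ \mu+\|x-z_0\|/g&\text{in the cores of craters }\pm1.\end{cases}$$

Put $Q'=h$ everywhere else in $D$. For large $N$ we have $h\le Q'\le2\cdot10^7h$ on $D$. Thus $Q'\in\mathcal Q$ and (9) holds.

The outer craters are designed to open first and to receive samples close to $z_{\pm1}$. The balls of those two samples are nearly tangent at $z_0$, and they leave a thin hole there at step $n$.

*Step 5. The free volume away from $D$.* Let $P$ be a cell as in (12) that contains a point farther than $\omega$ from $D$, and put $v=|A_n\cap P|/|P|$. Every ball meeting $P$ at step $n$ is centered in a fixed neighborhood of $P$ of diameter $C\operatorname{diam}P$, on which $Q'=(1+\omega\xi)Q$. By Lemma A.2(c), this neighborhood receives more than $\log^2\nu$ of the first $n$ samples with probability at most $C\exp(-c\log^2\nu)$.

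Fix a label $\mu$. A sample $X$ in this neighborhood, lying in a grid cube not visited before, has a conditionally uniform value of $\gamma_n(Q'(X)-\mu)$. In units of the side of $P$, this value and its density are bounded. Apply Lemma A.4 to the first $\lceil\log^2\nu\rceil$ samples in the neighborhood, stopping at step $n$ or at a repeated grid cube, and padding with remote balls. Let $E'$ be the part of $E$ on which no grid cube is repeated. Summing over labels gives

$$\mathbf P\{0<v<\nu^{-1/3},\,E'\}\le C\nu^{-1/(7d)}.$$

By the Cauchy–Schwarz inequality and (12),

$$\mathbf E\{vI_{G\cap E'}\}\le C\nu^{-1/(14d)}\|vI_G\|_2+\nu^{1/3}\|vI_G\|_2^2\le C\nu^{-\lambda-1/(20d)}.$$

Sum over the cells, apply Markov's inequality, and use (11) and $2\lambda\beta<1/(20d)$. On $E$, outside an event of probability $o(1)$,

$$|A_n\cap\{\operatorname{dist}(\cdot,D)>\omega\}|\le C\nu^{-\lambda-2\lambda\beta}. \tag{14}$$

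*Step 6. The cores are not sampled too early.* Call the first visit to a crater a *trial* if no core of its box has been visited earlier. The apex of that crater has not yet influenced the search, so it is still uniform on its four positions. The trial *fails* if the sample is within $400u$ of the apex, which has conditional probability at most $1/4$. Among $k$ given boxes, the number of failures is therefore stochastically at most binomial $(3k,1/4)$. With probability tending to one, every label has at least $cm$ boxes without a failure.

Work on $E$. Retain the boxes with label $\mu=M_n$ that have no failure and contain none of the first $\lceil\sqrt m\rceil$ samples. At least $cm$ boxes remain.

A sample $X$ in crater $i$ of such a box, outside the core, has radius $\theta\|X-z_i\|$ at step $j\le n$, where

$$(\gamma_j/g_i)(1-M_j/h)\le\theta\le\gamma_j/g_i,\qquad\text{and }\ \theta=\gamma_j/g_i\ \text{ if }j\in J. \tag{15}$$

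At steps $j\ge\sqrt m$ before $J$ we have $\theta\ge1$. Indeed, $M_j\le j^{-1/d}$, while $\log(\gamma_j/g_1)$ is at least $j^{-\sigma}/2$ for $j\le N$, by (13), and at least $\nu^{-2\sigma}/2$ for the remaining such $j$.

Let $j'$ be the first index with $\gamma_{j'}\le1.01g_1$. For $\sqrt m\le j<j'$, (15) gives $\theta\ge1.005$. So the ball of a successful trial covers its core at these steps. Consequently none of $X_1,\dots,X_{j'}$ lies in a core of a retained box.

During steps $j'\le j\le n$, balls centered in $D$ but outside the craters have radius at most $1.01u$. The only other balls that can reach a crater are those centered in it and those centered in an outer core of the same box.

By (10), $|A_{j'}|\to0$ in probability. With probability tending to one, after discarding $o(m)$ boxes, no retained crater contains a free ball of radius $a/20$ at step $j'$.

Consider a retained crater and put its apex at the origin. For each unit vector $e$, some $y\in S(ae/2,a/20)$ is covered at step $j'$, necessarily by a sample $X$ of this crater. We have $\|y-X\|\le1.011\|X\|$, $\|X\|\le1.004a$ and $\|y\|\ge0.45a$. Expanding the square gives $\langle X,y\rangle\ge0.09a^2$, whence $\langle X,e\rangle\ge a/15$. Thus, for $0\le t\le u$,

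$$\|te-X\|^2\le\|X\|^2-ta/15.$$

The point $te$ is therefore covered whenever $t\ge31a(1-\theta)$. By (15), we have shown the following for $j'\le j\le n$:

$$\begin{gathered}\text{core }i\text{ is covered if }\gamma_j\ge g_i;\\ \text{otherwise its free part is within }C\eta u\text{ of }z_i.\end{gathered} \tag{16}$$

*Step 7. The thin holes.* Let $j''$ be the first index with $\gamma_{j''}\le g_1e^{-\eta/2}$. Since $1/N=o(\eta)$, we have $\gamma_{j''}>g_0$. If an outer core contains none of $X_1,\dots,X_{j''}$, then by (15) the ball of radius $\eta u/4$ about its apex is free at step $j''$. (A ball from the opposite core does not reach it.) But (10) gives $|A_{j''}|=o(\eta^d)$ with probability tending to one. After discarding another $o(m)$ boxes, we may assume that both outer cores of every retained box have been sampled by step $j''$.

Put $z_0$ at the origin. By (16), every sample $X$ in an outer core up to step $n$ has the form

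$$X=\pm He_1+O(\eta u),\qquad 9a\le H\le11a.$$

At a step $j\in J$, its ball covers a point $w$ exactly when

$$\|w\|^2-2\langle w,X\rangle\le\big((\gamma_j/g)^2-1\big)\|X\|^2. \tag{17}$$

If $\|w\|\le C\eta u$, the left side is at most $C\eta^2u^2$ for the outer sample whose sign agrees with that of $w_1$. Together with (16), this shows that the middle core is covered at every step $j\ge j'$ with $\log(\gamma_j/g)>\eta^2\nu^{\sigma/2}$. The remaining steps before $n$ belong to $J^*$, and there are only $o(m)$ of them. So at least $cm$ retained boxes have an unsampled middle core at step $n$.

In each such box, the set

$$\{w:\ |w_1|\le c\eta^2u,\ \|w\|\le c\eta u\}$$

is free at step $n$ if $c$ is small enough. The balls of the middle crater miss it because $\theta\le e^{-\eta}$. The balls from the outer cores miss it because the right side of (17) is at most $-\eta^2\|X\|^2$, while the left side is at least $-Cc\eta^2u^2$.

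Summing over these boxes, we find that on $E$, outside an event of probability $o(1)$,

$$|A_n\cap D|\ge c\eta^{d+1}=c\nu^{-\lambda-\lambda\beta}.$$

This is of larger order than (14). Hence $\mathbf P\{\operatorname{dist}(X_{n+1},D)\le\omega\}\ge1-\omega/2-o(1)$, and some realization of $Q'$ has the required property. ∎

**Proof of Theorem 2.** For fixed $n$, the law of $(X_1,\dots,X_n)$ is continuous in total variation as a function of $Q\in\mathcal Q$ with the $L^1$ norm. Indeed, its density is $\prod_{i<n}I_{\{x_{i+1}\in A_i\}}/|A_i|$, with denominators bounded below. If a sequence of functions converges almost everywhere, so do these densities. Scheffé's theorem and a subsequence argument give the assertion.

It follows that $Q'$ in Lemma A.5 can be taken continuous, provided that $Q$ is continuous and $Q\le10^8h_0\rho^\kappa$ on $D$. Approximate $Q'$ in $L^1$ by a continuous function, and truncate it to the bounds of $\mathcal Q$ and (9), separately on and off $D$. Then interpolate to $Q$ in a thin neighborhood of $\partial D$.

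Fix $z\in B$ and put $Q_0=h_0\rho^\kappa$. Choose successively disjoint cubes $D_k$ as in Lemma A.5, avoiding $z$ and shrinking to it, and numbers $\omega_k>0$ with $\prod(1+\omega_k)\le2$. At each stage the current function is at most $2\cdot10^8h_0\rho^\kappa$, and it is at most $2h_0\rho^\kappa$ outside the cubes already used. The lemma therefore provides continuous functions $Q_k\in\mathcal Q$ and integers $n_k\uparrow\infty$ such that the search on $Q_k$ satisfies

$$\mathbf P\{\operatorname{dist}(X_{n_k},D_k)\le\omega_k\}>1-\omega_k. \tag{18}$$

Since $\|Q_k-Q_{k-1}\|_1\le C(\omega_k+|D_k|)$, the later choices can be made so small that every inequality (18) also holds for $Q=\lim Q_k$. This limit belongs to $\mathcal Q$. The convergence is uniform outside every neighborhood of $z$, so $Q$ is continuous except possibly at $z$. By (18), $X_{n_k}\to z$ in probability. For $z\ne x_0$, this and $Q\ge h_0\rho^\kappa$ prove (a).

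For (b), take $z=x_0$. Then $Q$ is continuous at $z$ as well, since $0\le Q\le10^9h_0\rho^\kappa$. With $d_k=\operatorname{dist}(x_0,D_k)$, choose $\omega_k\le d_k/2$, and choose $n_k$ so large that $\epsilon_{n_k}<h_0(d_k/2)^\kappa$. Then (18) gives $\mathbf P\{Q(X_{n_k})>\epsilon_{n_k}\}\to1$. ∎
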